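# Solvable Tuple Patterns with Repeated Arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobayashi, Sato, Shinohara and Yoshinaka introduced solvable tuple patterns (STPs) and their conjunctions (CSTPs) to infer invariants of list programs from positive samples. We ask whether their method proves more when a predicate receives the same argument twice. It does, and no fixed number of copies gives the full gain. We therefore study STPs with arbitrarily repeated arguments (RSTPs), and their extension by failed prefix and suffix tests, which we call *cells*. We work with words over a fixed finite alphabet of at least two letters.

Finite unions of cells are exactly the Boolean combinations of word equations and STP constraints, yet cells of a given arity have no infinite ascending chain. Consequently, given constrained Horn clauses over words and a number $k$, it is decidable whether there is a model with at most $k$ cells, of any size, per predicate. Without the bound $k$, the problem is undecidable.

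The stronger invariants can also be cheaper to infer. The least RSTP containing given samples is computable in polynomial time if either the arity or the number of samples is fixed, whereas membership in the least CSTP is coNP-complete already for two samples. If neither parameter is fixed, membership in the least RSTP is EXPTIME-complete.

## 1 Introduction

### 1.1 Background

A tuple pattern such as $(x,y,xy)$ describes a relation between lists. Kobayashi et al. [8] call a pattern *solvable* if it can be taken apart by stripping components and letters from the ends of other components. Their inference algorithm performs the same operations on the columns of a table of samples. Taking the conjunction of all its possible outputs gives, in exponential time, the least CSTP containing the samples. From this they derive a procedure that decides whether a system of constrained Horn clauses (CHCs) over words has a CSTP-model.

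The following program is beyond the reach of that procedure.

```ocaml
let rec rep n l = if n <= 1 then l else l @ (rep (n-1) l)
let main n l = let r = rep n l in assert (l @ r = r @ l)
```

Forgetting the counter and reading `@` as concatenation, we obtain the clauses

$$
\mathit{Rep}(l,l).\qquad \mathit{Rep}(l,r)\Rightarrow \mathit{Rep}(l,lr).\qquad \mathit{Rep}(l,r)\Rightarrow lr=rl. \tag{1}
$$

A suitable invariant says that removing $l$ from the front of $r$ and removing it from the back leave the same word. The algorithm can perform either removal, but it overwrites $r$ in doing so and never compares the two results. Conjunction does not help, because conjuncts share no pattern variables. In fact, no finite union of CSTPs is a model of (1).

Now change the clauses in a logically irrelevant way, by passing $r$ twice. The triple $(l,r,r)$ matches the STP $(x,xy,yx)$, and the proof goes through.

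This raises three questions. How much do copies add? Can one decide whether *some* number of copies suffices? What does inference cost when copies are unlimited? The results of [8] apply to each fixed number of copies. Their termination proof, however, needs a bound on the number of pattern variables, and that bound grows with every copy.

### 1.2 Our Approach

Having unlimited copies amounts to never overwriting a column. We therefore close the set of sample columns under all prefix and suffix removals that succeed in every sample. The result does not depend on the order of the steps, so there is no search over orders.

Every word obtained in this way is a factor of an argument, and its endpoints are affine functions of the argument lengths. For $n$ arguments, a derived column is thus determined by its location in at most $n+1$ samples. This observation bounds the running time and excludes infinite ascending chains.

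The argument still works if we also record the removals that *fail* in every sample. The resulting relations, the cells, serve as building blocks for all quantifier-free invariants in the logic of [8].

### 1.3 Contributions and Organization

- **Expressive power (Section 3).** Finite unions of cells are exactly the relations defined by STP formulas, and finite unions of RSTPs are exactly those defined without negation. No bound on the number of copies captures all RSTPs, even at arity three.
- **Inference (Section 4).** The least cell and the least RSTP are computable in polynomial time for fixed arity or a fixed number of samples. Membership in the least CSTP, which is a weaker invariant, is coNP-complete for two samples. Without either restriction, membership in the least RSTP is EXPTIME-complete.
- **Verification (Section 5).** For CHCs over words, the existence of a model with a given number of cells per predicate is decidable. Thus disjunctive invariants and their guards can be synthesized, two tasks left open in [8], once the number of cases is bounded. Removing that bound makes the problem undecidable.

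Section 2 gives the definitions, and Sections 6 and 7 discuss related work and conclude. The longer proofs are in Appendix A.

## 2 Repeated Arguments and Cells

### 2.1 Solvable Tuple Patterns

Fix a finite alphabet $\Sigma$ containing distinct letters $a$ and $b$. For words $u,v$, the *quotient* $u\backslash v$ is the word $w$ with $v=uw$, and $v/u$ is the word $w$ with $v=wu$. Each is undefined if no such $w$ exists. We call $u$ the *divisor* and $v$ the *dividend*.

We recall the notions of [8]. A *tuple pattern* $t$ is a tuple of words over letters and variables. Its language $\mathcal L(t)$ consists of the tuples obtained by substituting words of $\Sigma^*$ for the variables. A *reduction step* either deletes an empty component, or strips a letter or another nonempty component from one end of a component. An *STP* is a pattern that reduces to a tuple of distinct variables. A *CSTP* is a finite conjunction of STPs. We identify such expressions with the relations they define.

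An *STP formula* is a Boolean combination of word equations and atoms $\tilde w\in\mathcal L(t)$, where $t$ is an STP and $\tilde w$ is a tuple of words over letters and variables. It is *positive* if it has no negation. We use two results of [8].

- **(F1)** Satisfiability of STP formulas is decidable [8, Theorem 3.10]. A satisfying assignment can then be found by enumeration.
- **(F2)** Every nonempty finite relation lies in a least CSTP. Its conjuncts are the outputs of a nondeterministic polynomial-time algorithm, and membership in an STP is decidable in polynomial time [8, Theorems 2.2, 3.3 and 3.9].

It is convenient to view STPs operationally. A *reduction program* acts on a tuple of registers holding words. Each instruction does one of the following:

- It replaces a register by its left or right quotient by a letter or by another register, and fails if the quotient is undefined.
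- It deletes a register, and fails if that register is nonempty.

The *domain* of a program is the set of inputs on which no instruction fails. The next lemma is essentially contained in [8, Remark 3.3 and Lemma A.4].

**Lemma 2.1.** *The STP languages are exactly the domains of reduction programs.*

*Proof.* Suppose an instruction, applied to a pattern $t$, yields $t'$. For every substitution $\theta$, it then turns $\theta t$ into $\theta t'$. Instructions are injective partial maps, so $\tilde s=\theta t$ holds exactly when the instruction succeeds on $\tilde s$ with result $\theta t'$. Hence a reduction of $t$ to distinct variables is a program with domain $\mathcal L(t)$.

Conversely, given a program, put distinct variables in its surviving registers and undo its instructions from last to first. On the resulting pattern, each instruction is a reduction step or changes nothing. The pattern is therefore solvable, and its language is the domain of the program. ∎

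### 2.2 RSTPs and Cells

Consider relations with arguments $x_1,\dots,x_n$, where $n\ge1$.

**Definition 2.1.** An *RSTP* is a constraint $(x_{i_1},\dots,x_{i_p})\in\mathcal L(t)$, where $t$ is an STP and the indices need not be distinct. Its *multiplicity* is the largest number of times that one argument is listed.

Two RSTPs can be conjoined by renaming their pattern variables apart and juxtaposing the tuples. In particular, every CSTP is an RSTP. So is the empty relation, given by $(x_1,x_1)\in\mathcal L(a,\epsilon)$.

*Terms* are given by

$$
\tau ::= x_i \;\mid\; \delta\backslash\tau \;\mid\; \tau/\delta,
$$

where $\delta$ is a letter or a term. A term is *defined* at a tuple if all the quotients in it are defined there.

**Definition 2.2.** A *positive literal* $\tau{\downarrow}$ says that $\tau$ is defined. For a term $\tau$ other than an argument, the *negative literal* $\tau{\uparrow}$ says that both operands of $\tau$ are defined but $\tau$ is not. A *cell* is a relation given by a finite conjunction of literals. It is *positive* if it can be given by positive literals alone.

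A negative literal specifies where evaluation fails. Theorem 5.3 will show that this requirement matters.

We write $\sigma\doteq\tau$ for $(\sigma\backslash\tau){\downarrow}\wedge(\tau\backslash\sigma){\downarrow}$, which says that both terms are defined and equal. Let $\mathbf e=x_1\backslash x_1$. Then $(\tau\backslash\mathbf e){\downarrow}$ says that $\tau$ has an empty value, and $(\tau\backslash\mathbf e){\uparrow}$ says that it has a nonempty one.

**Lemma 2.2.** *The RSTPs are exactly the positive cells, and both translations are effective.*

*Proof.* When a reduction program runs on copies of the arguments, each register holds the value of a term. The success of each instruction is then a positive literal.

Conversely, given positive literals, assign a separate register to each occurrence of an argument in them. Evaluate the terms bottom-up, storing each quotient in the register of its dividend. This program succeeds exactly when all the terms are defined. Lemma 2.1 completes both directions. ∎

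## 3 Expressive Power

The components of $\tilde w$ in an STP formula may be arbitrary concatenations, whereas an RSTP may only copy arguments. After a finite case distinction, copying is enough.

**Theorem 3.1 (normal form).** *A relation is definable by an STP formula if and only if it is a finite union of cells. It is definable by a positive STP formula if and only if it is a finite union of RSTPs.*

Unions cannot replace copying, and conjunctions cannot make up for a bound on the number of copies.

**Theorem 3.2 (copies are necessary).**

1. *System (1) has an RSTP-model of multiplicity two, but no model that is a finite union of CSTPs.*
2. *For every $c\ge1$, some CHC system with one ternary predicate has an RSTP-model, but no model that is a conjunction of RSTPs of multiplicity at most $c$.*

The two theorems are proved in Appendices A.1 and A.2.

## 4 Inference Algorithm and Learnability

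### 4.1 Inference by Saturation

Let $M$ be a nonempty finite set of $n$-tuples, viewed as a table with one row per sample. A term defined in every row has a *column* of values. Let $Q(M)$ be the set of all such columns. To compute it, start with the columns of $M$ and repeatedly add every quotient, by a letter or a known column, that is defined in all rows.

When a column $u$ is first found, give it a representative term $\rho_u$. This is an argument, or the quotient that produced $u$ applied to earlier representatives. For a letter $u$, put $\rho_u=u$. Terms are stored with shared subterms.

The algorithm outputs the following constraints, where $u\in Q(M)\cup\Sigma$ and $v,w\in Q(M)$:

- **(i)** $x_i\doteq\rho_v$, if $v$ is the $i$-th column of $M$;
- **(ii)** $\rho_u\backslash\rho_v\doteq\rho_w$, if $u\backslash v=w$ in every row;
- **(iii)** $(\rho_u\backslash\rho_v){\uparrow}$, if $u\backslash v$ is undefined in every row.

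Groups (ii) and (iii) also include the corresponding constraints for right quotients. Let $\mathrm{cl}^+(M)$ be the relation defined by (i) and (ii), and $\mathrm{cl}(M)$ the relation defined by all three groups. For $M=\emptyset$, let both be empty.

**Example 4.1.** Take the samples $(a,a)$ and $(b,bbb)$ of $\mathit{Rep}$. The columns of $l$ and $r$ are $(a,b)$ and $(a,bbb)$. Both $l\backslash r$ and $r/l$ have the column $(\epsilon,bb)$, and the only other new column is empty. The constraints (i) and (ii) amount to $l\backslash r\doteq r/l$, which is the invariant of Section 1.1. The least CSTP of these samples is only $(x,xy)\wedge(x,yx)$.

**Theorem 4.1 (least invariants).** *The relation $\mathrm{cl}(M)$ is the least cell containing $M$, and $\mathrm{cl}^+(M)$ is the least RSTP containing $M$.*

*Proof.* Every output constraint holds on $M$. Suppose $\tilde s$ satisfies (i) and (ii). We claim that every term with column $u$ is defined at $\tilde s$ and agrees there with $\rho_u$. This follows by induction on the term, using (i) for arguments and (ii) for quotients.

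Thus $\tilde s$ satisfies every positive literal that holds throughout $M$. If $\tilde s$ also satisfies (iii), the claim applied to the operands shows that it satisfies every such negative literal. ∎

### 4.2 Running Time

Let $\ell(\tilde s)=(|s_1|,\dots,|s_n|)$. To each term $\tau$ we assign a source index $i_\tau$ and affine functions $\mathit{start}_\tau,\mathit{end}_\tau:\mathbb Q^n\to\mathbb Q$.

- For $x_i$, the source is $i$, the start is $0$, and the end is the $i$-th coordinate.
- A quotient inherits these data from its dividend, with one change. A left quotient by $\delta$ adds the length of $\delta$ to the start, and a right quotient subtracts it from the end. That length is $1$ for a letter and $\mathit{end}_\delta-\mathit{start}_\delta$ for a term.

Whenever $\tau$ is defined at $\tilde s$, its value is the factor of $s_{i_\tau}$ between positions $\mathit{start}_\tau(\ell(\tilde s))$ and $\mathit{end}_\tau(\ell(\tilde s))$.

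For an affine subspace $H\subseteq\mathbb Q^n$, the *$H$-address* of $\tau$ consists of $i_\tau$ and the restrictions of these two functions to $H$.

**Lemma 4.2.** *Let $B$ consist of $d$ tuples whose words have length at most $N$, and let $H$ be the affine hull of $\ell(B)$.*

1. *The terms defined throughout $B$ have at most $K=n(N+1)^{2d}$ different $H$-addresses.*
2. *If $\ell(\tilde s)\in H$, then terms that have the same $H$-address and are defined at $\tilde s$ have the same value there.*

*Proof.* An affine function on $H$ is determined by its values on $\ell(B)$. For a term defined throughout $B$, the start and end values lie in $\{0,\dots,N\}$. This proves (1). In (2), the terms denote the same interval of the same word. ∎

**Theorem 4.3 (running time).** *Suppose $M$ has $m$ rows, $n$ columns, and words of length at most $N$. Then $\mathrm{cl}(M)$ and $\mathrm{cl}^+(M)$ are computable in time polynomial in the size of $M$ and in $(N+1)^{\min(m,n+1)}$. Within such a bound, $\mathrm{cl}^+(M)$ can also be written out as one explicit RSTP.*

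*Proof.* Choose $d\le\min(m,n+1)$ rows whose length vectors span the affine hull of $\ell(M)$. Lemma 4.2 gives $|Q(M)|\le K$, so saturation examines $O(K^2)$ quotients. The explicit RSTP is constructed in Appendix A.3. ∎

### 4.3 Learnability

For $S\subseteq(\Sigma^*)^n$, let $\mathrm{Th}(S)$ be the set of literals that hold throughout $S$. A cell $C$ is exactly the set of tuples satisfying $\mathrm{Th}(C)$.

**Theorem 4.4 (ascending chains).** *Let $S_1\subseteq S_2\subseteq\cdots$ be nonempty subsets of $(\Sigma^*)^n$. Then $\mathrm{Th}(S_j)$ changes only finitely often. If all words involved have length at most $N$, it changes at most $(N+2)^{O(n)}$ times. In particular, there is no infinite strictly ascending chain of $n$-ary cells.*

*Proof.* The affine hull of $\ell(S_j)$ changes at most $n$ times. Consider a stretch of the sequence on which it equals $H$. In the first set of the stretch, choose a subset $B$ of at most $n+1$ tuples whose length vectors span $H$. Let $K$ be the bound of Lemma 4.2 for $B$.

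The *signature* of a literal about a quotient records its sign, the side of the quotient, and the $H$-addresses of its operands. A letter operand is recorded as itself. Let $\mathrm{Sig}(S)$ be the set of signatures of literals in $\mathrm{Th}(S)$. Along the stretch, these sets decrease and have at most $4K(K+|\Sigma|)$ elements.

It remains to show that $\mathrm{Sig}$ changes whenever $\mathrm{Th}$ does. Let $S\subseteq S'$ belong to the stretch, and let $\lambda$ be a literal of least size in $\mathrm{Th}(S)\setminus\mathrm{Th}(S')$. It concerns a quotient, since arguments are always defined. Its operands are defined throughout $S$, and hence throughout $S'$ by minimality.

Suppose some $\lambda'\in\mathrm{Th}(S')$ has the same signature. By Lemma 4.2(2), the operands of $\lambda$ and $\lambda'$ agree throughout $S'$. Then $\lambda\in\mathrm{Th}(S')$, a contradiction. So the signature of $\lambda$ lies in $\mathrm{Sig}(S)\setminus\mathrm{Sig}(S')$.

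Each of the at most $n+1$ stretches therefore contains at most $4K(K+|\Sigma|)$ changes. Under the length bound, $K\le n(N+1)^{2n+2}$. ∎

**Corollary 4.5.** *The learner that outputs $\mathrm{cl}(M)$ for the samples $M$ seen so far identifies every nonempty cell in the limit. With $\mathrm{cl}^+$, it identifies every nonempty RSTP, and so every nonempty CSTP. Its hypothesis is always contained in the target, and changes at most $(N+2)^{O(n)}$ times while the sample words have length at most $N$.*

*Proof.* By Theorem 4.1, the hypotheses ascend inside the target. Each is determined by $\mathrm{Th}(M)$, so Theorem 4.4 applies. The final hypothesis contains every sample. ∎

### 4.4 Lower Bounds

The least RSTP lies between the samples and their least CSTP. Theorem 4.3 thus computes an invariant at least as strong as that of [8]. With few samples, the weaker invariant is the harder one to evaluate.

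**Theorem 4.6.** *Given $M$ and $\tilde s$, deciding whether $\tilde s$ belongs to the least CSTP containing $M$ is coNP-complete. This holds even when $M$ has two rows.*

When both dimensions of the table grow, no polynomial-time algorithm exists for RSTPs.

**Theorem 4.7.** *Given $M$ and $\tilde s$, deciding whether $\tilde s\in\mathrm{cl}^+(M)$ is EXPTIME-complete. This holds even when every word in the input is $\epsilon$ or $a$.*

The proofs are in Appendices A.4 and A.5.

## 5 Applications to CHC Solving

### 5.1 Models with a Bounded Number of Cases

As in [8], a CHC over words has the form

$$
P_1(\tilde y_1)\wedge\dots\wedge P_p(\tilde y_p)\wedge\varphi\;\Rightarrow\; h,
$$

where $\varphi$ is an STP formula. In a *definite clause*, $h$ is a predicate atom. In a *goal clause*, $h$ is false; an equation in the head abbreviates its negation in the body. Predicates have positive arity, and a *system* is a finite set of clauses.

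**Theorem 5.1 (model existence).** *Given a system of CHCs over words and $k\ge1$, it is decidable whether the system has a model in which every predicate is a union of at most $k$ cells. The same holds with RSTPs in place of cells. For $k=1$, the definite clauses have a least model in either class, and it is computable.*

*Proof.* We treat cells. For RSTPs, replace $\mathrm{cl}$ by $\mathrm{cl}^+$.

We build a branching version of the counterexample loop of [8, Theorem 3.7]. Each node of a tree holds finite sample sets $M_{P,1},\dots,M_{P,k}$ for every predicate $P$. They are all empty at the root. The candidate interpretation at a node is

$$
I(P)=\mathrm{cl}(M_{P,1})\cup\dots\cup\mathrm{cl}(M_{P,k}).
$$

Cells translate effectively into STP formulas by Lemma 2.2, so (F1) lets us check each clause under $I$. If all definite clauses hold, the node is a leaf. Otherwise we find a fact $P(\tilde s)$ that follows from $I$ by one definite clause, with $\tilde s\notin I(P)$. The node then has $k$ children, and the $j$-th adds $\tilde s$ to $M_{P,j}$.

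Every edge strictly enlarges one of finitely many cells. By Theorem 4.4, no branch is infinite, so the tree is finite by König's lemma. We accept if the candidate at some leaf satisfies the goal clauses. Such a candidate is a model of the required form.

Conversely, let $J(P)=C_{P,1}\cup\dots\cup C_{P,k}$ be a model of the definite clauses, where each $C_{P,j}$ is a possibly empty cell. We follow a branch on which $M_{P,j}\subseteq C_{P,j}$ for all $P$ and $j$. At any node with this property, Theorem 4.1 gives $I\subseteq J$. The new fact $P(\tilde s)$ therefore holds in $J$, and some child has the property too.

The branch ends in a leaf with $I\subseteq J$. If $J$ satisfies the goal clauses, so does $I$. For $k=1$ there is only one leaf, and its candidate lies below every such $J$. ∎

By Theorem 3.1, every model definable by STP formulas is covered by some $k$. The guards separating the cases are found by the procedure.

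**Example 5.1.** These clauses say that removing all leading $a$'s is idempotent:

$$
\begin{gathered}
l\notin\mathcal L(ax)\Rightarrow \mathit{Trim}(l,l).\qquad \mathit{Trim}(l,r)\Rightarrow\mathit{Trim}(al,r).\\
\mathit{Trim}(l,r)\wedge\mathit{Trim}(r,r')\Rightarrow r=r'.
\end{gathered}
$$

The union of the cells $(a\backslash l){\uparrow}\wedge l\doteq r$ and $(a\backslash l){\downarrow}\wedge(a\backslash r){\uparrow}$ is a model. The procedure therefore succeeds with $k=2$.

**Remark 5.1 (reversal).** Section 4.1 of [8] also allows the reverse of a component to be stripped, and (F1) remains true. To cover this extension, admit reversed registers, terms and columns as divisors. Term values are still factors of arguments, and reversal preserves length, so addresses are unchanged. A signature needs one more bit, recording whether the divisor is reversed. With these changes, the proofs of Lemmas 2.1 and 2.2 and Theorems 4.1, 4.3, 4.4 and 5.1 apply as written.

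### 5.2 Completeness for Unguarded Clauses

Call a system *unguarded* if each clause satisfies two conditions:

- Its body is a conjunction of predicate atoms whose arguments are pairwise distinct variables.
- Its head is an atom $P(\tilde w)$ or a word equation, built from arbitrary concatenations of letters and variables.

System (1) is unguarded. By Theorem 3.2(1), the following statement would therefore be false for CSTPs.

**Theorem 5.2.** *Every satisfiable unguarded system has a model in which each predicate is a finite union of RSTPs.*

*Proof.* Let $R_P$ be the relation assigned to $P$ by the least model. Let $\overline R_P$ be the solution set of all word equations, with constants, that hold throughout $R_P$. Every system of word equations in finitely many variables over $\Sigma$ is equivalent to a finite subsystem [1]. By Theorem 3.1, $\overline R_P$ is thus a finite union of RSTPs.

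Fix a clause with body $\bigwedge_i P_i(\tilde y_i)$. Suppose an equation holds whenever every $\tilde y_i$ lies in $R_{P_i}$. Then it also holds whenever every $\tilde y_i$ lies in $\overline R_{P_i}$. To see this, enlarge the relations one at a time. Fixing all variables outside $\tilde y_i$ leaves an equation with constants that holds on $R_{P_i}$, and hence on $\overline R_{P_i}$.

For a goal clause, apply this to its head. For a head $P(\tilde w)$, apply it to the result of substituting $\tilde w$ into each equation valid on $R_P$. It follows that the relations $\overline R_P$ form a model. ∎

### 5.3 Limits of Decidability

Let $\mathrm{Pref}(W)$ be the set of prefixes of a word $W$.

**Theorem 5.3.** *Let $\mathcal K$ be any class of relations that contains $\mathrm{Pref}(W)$ for every word $W$. It is undecidable whether a CHC system over words with one unary predicate has a model in $\mathcal K$.*

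The proof is in Appendix A.6. The theorem rules out three relaxations of Theorem 5.1.

1. **Unboundedly many cases.** The set $\mathrm{Pref}(W)$ is a finite union of constant STPs.
2. **Constant words among the arguments of an RSTP.** The atom $(x,W)\in\mathcal L(y,yz)$ defines $\mathrm{Pref}(W)$.
3. **Unrestricted negation within a cell.** The set $\mathrm{Pref}(W)$ is the conjunction of the constraints $x\notin\mathcal L(ucy)$, where $u\in\mathrm{Pref}(W)$, $c\in\Sigma$, and $uc\notin\mathrm{Pref}(W)$.

## 6 Related Work

### 6.1 Learning from Positive Samples

The closest work is [8]. Its Remark 3.3 observes that the variables of an STP can be recovered by quotients, which is the origin of our terms. It proves that CSTPs are learnable in the limit, using an exponential-time algorithm and giving no quantitative bound on hypothesis changes. To our knowledge, the effect of repeating arguments has not been studied.

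Outputting the least concept that contains the samples is the standard algorithm for intersection-closed classes [6]. Locating positions by linear expressions in lengths goes back at least to Angluin's treatment of one-variable patterns [2], and the stabilization of affine hulls underlies Karr's analysis [7]. Theorem 4.4 combines these two ideas to control an unbounded family of terms. The passage from single concepts to bounded unions parallels Wright's work on finite elasticity [17].

### 6.2 Invariants over Words

Theorem 5.1 of [8] decides the existence of CSTP-models. Its Appendix B extends this to case distinctions whose guards come from a supplied finite set. Our Theorem 5.1 instead takes only the number of cases as input.

Other abstract domains for strings track prefix or substring relations [3, 15], or describe string values by word equations and disequalities [12]. Cells can relate arbitrarily many derived factors, and they need no widening. We use length arithmetic only to analyze the algorithm. It never enters a solver query, which matters in view of Gambhir's undecidability result for word equations with length constraints [5].

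The compactness argument in Theorem 5.2 is familiar from transducer equivalence [4, 16]. Our contribution there is the normal form that turns the resulting invariants into unions of RSTPs. Using a terminating run as an invariant to prove undecidability follows Padon et al. [13] and Monniaux [11].

## 7 Conclusions

Allowing arguments to repeat turns STPs into an intersection-closed class that strictly contains the CSTPs. Together with failed tests and case distinctions, it covers the whole quantifier-free logic of STPs. Model existence remains decidable when the number of cases is bounded, and inference from samples takes polynomial time for fixed arity or a fixed number of samples.

We have not determined the complexity of the problem in Theorem 5.1, and we have not implemented saturation. An implementation would probably need to remove redundant constraints before passing them to a solver.

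## Appendix A: Proofs

### A.1 Proof of the Normal Form (Theorem 3.1)

A positive literal is an RSTP by Lemma 2.2. A negative literal is a conjunction of positive literals and the negation of one. This proves both "if" directions.

For the converses, finite unions of cells are closed under union and intersection, and so are finite unions of positive cells. A word equation $u=v$ is the atom $(u,v)\in\mathcal L(x,x)$. It therefore suffices to express an atom $\tilde w\in\mathcal L(t)$ as a finite union of positive cells, and its complement as a finite union of cells.

We run a reduction program for $t$ symbolically, using the classical case distinction of Levi's lemma. Each register holds a finite sequence of letters and terms, initially a component of $\tilde w$. Each branch of the execution records literals that ensure its terms are defined.

To execute a left quotient, let $D$ be a copy of the divisor sequence and $E$ the dividend sequence. While $D$ has an entry, proceed as follows.

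1. **$E$ has no entry.** If $D$ begins with a letter, fail. If it begins with a term, test whether that term has an empty value. If so, drop it; otherwise fail.
2. **Both begin with letters.** Drop both if they agree; otherwise fail.
3. **One begins with a letter $c$ and the other with a term $\tau$.** If $(c\backslash\tau){\downarrow}$, drop $c$ and replace $\tau$ by $c\backslash\tau$. If $(\tau\backslash\mathbf e){\downarrow}$, drop $\tau$. If both tests are negative, fail.
4. **They begin with terms $\sigma$ and $\tau$.** If $(\sigma\backslash\tau){\downarrow}$, drop $\sigma$ and replace $\tau$ by $\sigma\backslash\tau$. If $(\tau\backslash\sigma){\downarrow}$, act symmetrically. If both tests are negative, fail.

The alternatives in each case are exhaustive, though they may overlap. A continuing branch records at most one literal, which is positive, and cancels a common prefix from the values of $D$ and $E$. It preserves their quotient, including whether it is defined. On a failing branch, the recorded literals imply that the quotient is undefined.

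Each iteration shortens the two sequences in total, so the loop terminates. When $D$ is exhausted, $E$ is the new content of the register. Right quotients are symmetric. A deletion is checked by the same loop, with $D$ the content of the register and $E$ the empty sequence.

We obtain a finite tree whose leaves carry cells covering $(\Sigma^*)^n$. The cells at successful leaves are positive and lie inside the atom. Those at failing leaves lie inside its complement. These are the required unions. ∎

### A.2 Proof That Copies Are Necessary (Theorem 3.2)

**Part 1.** The RSTP $(l,r,r)\in\mathcal L(x,xy,yx)$ says that $r=lu=ul$ for some $u$. It contains $(l,l)$. It implies $lr=lul=rl$, which proves the goal and shows that $(l,lr)$ satisfies it with witness $r$. So it is a model.

Suppose a finite union of CSTPs is a model. One of these CSTPs contains $(a,a^j)$ for infinitely many $j$. Let $(p_1,p_2)$ be any of its conjuncts. Some variable $y$ occurs in $p_2$ but not in $p_1$, since otherwise $j$ would be bounded.

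Reduction preserves the greatest common divisor of the numbers of occurrences of $y$ in the components. Solvability thus forces $y$ to occur exactly once in $p_2$. Fix a substitution producing some $(a,a^j)$, and vary the value of $y$. This shows that the conjunct contains $\{a\}\times a^e\Sigma^*a^e$ for all large $e$.

The CSTP therefore contains $(a,a^eba^e)$ for large $e$. This pair violates the goal.

**Part 2.** We write a number $i$ for the word $a^i$, so that quotients become subtractions. Call the arguments $x,y,z$, and put $\Delta=z-y$ and $h=2c+1$. The system asserts its predicate of the five triples

$$
(0,0,0),\quad(0,1,1),\quad(1,1,1),\quad(h,2h,2h+1),\quad(h,2h+1,2h),
$$

and denies it of $\tilde s=(h-1,2h+1,2h)$.

Define $\tau_0=x$ and $\tau_{j+1}=(\tau_j\backslash y)\backslash z$. Where defined, $\tau_j$ has value $x+j\Delta$. On the five triples, $0\le x+j\Delta\le y$ for $0\le j\le h$, so $\tau_h$ is defined. At $\tilde s$ its value would be $-1$, so it is undefined. Hence $\tau_h{\downarrow}$ is an RSTP-model.

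Now consider a reduction program that starts with at most $c$ copies of each argument and succeeds on the five triples. The first triple excludes division by a letter. Every register therefore holds a linear form in $x,y,z$.

At any stage, let $e$ count the registers that initially held $y$ or $z$ and no longer do. We claim that every register holds one of the following forms, with $|j|\le e$.

| Form | Values on the second and third triples |
|---|---|
| $0$ | $(0,0)$ |
| $y$ or $z$ | $(1,1)$ |
| $x+j\Delta$ | $(0,1)$ |
| $y-x+j\Delta$ | $(1,0)$ |

Subtracting $0$ changes nothing. By the table, any other successful subtraction is of one of two kinds.

- Both forms are in the same table row. Their difference is a multiple of $\Delta$. Since $\Delta$ has opposite signs on the last two triples, the difference must be $0$.
- A form in one of the last two table rows is subtracted from $y$ or $z$. The result belongs to the other of those two rows, and $|j|$ grows by at most one. The count $e$ grows by one.

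Only the form $0$ can be deleted. This proves the claim.

As $e\le2c=h-1$, all these forms are nonnegative at $\tilde s$, and the program succeeds there. So every RSTP of multiplicity at most $c$ that contains the five triples contains $\tilde s$. The same then holds for their conjunctions. ∎

### A.3 The Explicit RSTP in Theorem 4.3

We construct a reduction program with one permanent register for each $u\in Q(M)$. Following the dividends of $\rho_u$ leads to an argument in at most $K$ steps. Each divisor on the way is a letter or the representative of an earlier column. We can therefore *load* $\rho_u$ into a fresh copy of that argument with at most $K$ instructions, using permanent registers as divisors.

First load the permanent registers in order of discovery. Next check each equation in (i) and (ii). To do so, compute its left side in a fresh register, divide by the permanent register for its right side, and delete the fresh register. Finally, delete the permanent register of the all-empty column. By (ii), its value equals $\rho_v\backslash\rho_v$, so this deletion succeeds.

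The program has $O(n+K^2)$ registers and $O(n+K^3)$ instructions, and it defines $\mathrm{cl}^+(M)$. Undo it as in Lemma 2.1 to obtain an STP $t$.

Each surviving register is nonempty on some row of $M$. Hence every occurrence of a symbol in $t$ contributes at least one letter to the input of the program on some row. The total length of $t$ is thus $O((n+K^2)mN)$. Undoing an instruction never shortens a pattern, so the same bound holds for all intermediate patterns. ∎

### A.4 Proof of coNP-Completeness (Theorem 4.6)

The upper bound follows from (F2). For hardness, take a CNF formula with clauses numbered $1,\dots,q$, where $q\ge1$ and no clause repeats a literal. We construct $M$ and $\tilde s$ such that the formula is satisfiable exactly when some reduction program succeeds on both rows of $M$ and fails on $\tilde s$. By Lemma 2.1, this suffices.

**Construction.** We first use auxiliary letters $\alpha_i,\beta_i,\gamma_j,\#,*$. A column is a pair of words, and a single word $w$ stands for $(w,w)$. For the $i$-th propositional variable, put

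$$
A_i=(\alpha_i,\alpha_i\#),\quad B_i=(\alpha_i\#,\alpha_i),\quad T_i=(\#\beta_i,\beta_i),\quad F_i=(\beta_i,\#\beta_i).
$$

We identify its two literals with $T_i$ and $F_i$. The columns of $M$ are:

- $A_i$, $B_i$ and $C_i=\alpha_i\#\beta_i=A_iT_i=B_iF_i$, for each variable;
- $L\gamma_jL$, for each literal $L$ of clause $j$;
- $E=\gamma_1\cdots\gamma_q*$.

The tuple $\tilde s$ is the first row with $\gamma_q$ removed from its $E$-entry.

Encode the first row and $\tilde s$ by a fixed-length binary code whose codewords begin and end with $a$. Encode the second row by one whose codewords begin and end with $b$. These encodings preserve and reflect prefix and suffix relations. They also prevent division by a letter from succeeding in both rows. We may therefore argue over the auxiliary letters, with registers as the only divisors.

**Satisfiable formulas.** Divide each $C_i$ by $A_i$ or $B_i$ to obtain its true literal. For each clause, strip a true literal $L$ from both ends of $L\gamma_jL$. Then strip $\gamma_1,\dots,\gamma_q$ from $E$. This program succeeds on $M$ and fails on $\tilde s$.

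**Unsatisfiable formulas.** Consider any program that succeeds on $M$. Call a literal *chosen* once the register of its $C_i$ has held it. The following invariant holds throughout the run.

1. The registers of $A_i$ and $B_i$ are unchanged.
2. The register of $C_i$ holds $C_i$, $T_i$, $F_i$ or $\epsilon$. At most one of $T_i,F_i$ is ever chosen.
3. The register of $L\gamma_jL$ is unchanged unless $L$ is chosen. In that case it may also hold $L\gamma_j$, $\gamma_jL$, $L$, $\gamma_j$ or $\epsilon$.
4. The register of $E$ holds $\gamma_{j+1}\cdots\gamma_q*$ for some $j$ such that each of the first $j$ clauses has a chosen literal.

Empty registers may also have been deleted. To verify the invariant, we go through the possible nonempty divisors.

- Among values containing $\alpha_i$, the only possible divisions strip $A_i$ or $B_i$ from the front of $C_i$.
- A literal $L$ is available only after it has been chosen, when its $C_i$ is already consumed. Among the remaining values, it is a prefix or suffix only of $L$, $L\gamma_j$, $\gamma_jL$ and $L\gamma_jL$. The marker $\#$ excludes the opposite literal in one of the two rows.
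- A value containing both $L$ and $\gamma_j$ determines its register, and divides no value of another register. The same is true of a value containing $*$.
- The value $\gamma_j$ can be stripped from $L\gamma_j$, $\gamma_jL$, $\gamma_j$, or the front of the $E$-register. It cannot be stripped from $L\gamma_jL$.

Each of these operations preserves the invariant.

If the formula is unsatisfiable, $\gamma_q$ is thus never stripped from the $E$-register. That register is never deleted or used as a divisor. All other registers have the same contents on $\tilde s$ as on the first row, so the program succeeds on $\tilde s$. ∎

### A.5 Proof of EXPTIME-Completeness (Theorem 4.7)

The upper bound follows from Theorem 4.3. For hardness, we first treat a problem about sets. Given a finite family of *generators*, call a set *derivable* if it can be obtained from them by taking differences $B\setminus A$ with $A\subseteq B$.

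**Step 1: a circuit with cancellative gates.** The circuit value problem is EXPTIME-complete when gates are named by bit strings and their kinds and predecessors are computed by a given circuit [14, Section 20.1]. By local replacements, we may assume one source $g_0$ of value $0$, with every other name denoting a NAND gate.

We now compute in $\mathbb Z_4$. Let $\pi$ be the permutation sending $0,1,2,3$ to $3,0,2,1$. For Boolean inputs with sum $s$, their NAND is $s-\pi(s)$. Replace each NAND gate by a gate $\mu+\nu$, followed by a gate $\mu-\pi(\nu)$ whose inputs are both that sum. Give $g_0$ the operation $+$ and itself as both predecessors.

Every gate $g$ now has predecessors $p_1g,p_2g$ and an operation $\circ_g$ that is injective in each argument, with

$$
\mathrm{val}(g)=\mathrm{val}(p_1g)\circ_g\mathrm{val}(p_2g).
$$

The question is whether $\mathrm{val}(g^*)=1$ for a given gate $g^*$.

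**Step 2: items.** A *type* $\kappa$ is a symbol with an associated finite set $W_\kappa$ of wires. An *item* of type $\kappa$ is an assignment of bits to these wires. We represent it as the set containing $\kappa$ and its wire–bit pairs.

There are four main types, with $W_{\kappa_0},W_{\kappa_1},W_{\kappa_2}$ pairwise disjoint and $W_{\kappa_3}=W_{\kappa_1}\cup W_{\kappa_2}$. For $i=1,2,3$, a function $f_i$ maps items of type $\kappa_i$ to items of type $\kappa_0$.

- An item of type $\kappa_0$ encodes $(g,g',v)$, where $g,g'$ are gates and $v\in\mathbb Z_4$.
- For $i=1,2$, an item of type $\kappa_i$ encodes $(g,v)$. Its image under $f_i$ is $(p_ig,p_ig,v)$.
- An item of type $\kappa_3$ is the bitwise complement of a pair $((g,\mu),(g',\nu))$. Its image under $f_3$ is $(g,g',\mu\circ_g\nu)$.

We implement each $f_i$ by a chain of *steps* from $\kappa_i$ to $\kappa_0$ through fresh types. A step from $\kappa$ to $\kappa'$ has $W_\kappa=R\cup I$ and $W_{\kappa'}=R\cup O$, where $R,I,O$ are disjoint and $|I|\le2$. It complements the bits on $R$, and computes the bits on $O$ from those on $I$ by a function $\phi$.

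A step with $I=O=\emptyset$ complements all bits. Two consecutive steps can therefore evaluate a Boolean gate, or copy, rename or discard a wire, while preserving the other wires. So chains of polynomial length suffice.

Following its chain, every item reaches a unique item $(g,g',v)$ of type $\kappa_0$. Call the original item *true* if $v=\mathrm{val}(p_1g)\circ_g\mathrm{val}(p_2g')$. A step preserves truth in both directions. This use of forward determinism follows [9].

**Step 3: generators.** The generators are:

- the item $(g_0,g_0,0)$ of type $\kappa_0$;
- for each step and each assignment $\iota$ to its set $I$, the *step set* $\{\kappa,\kappa'\}\cup(R\times\{0,1\})\cup\iota\cup\phi(\iota)$;
- the set $U=\{\kappa_1,\kappa_2,\kappa_3\}\cup(W_{\kappa_3}\times\{0,1\})$.

We use two properties of these sets.

**(a)** An item and its successor under a step partition a step set. Conversely, removing an item from a step set that contains it leaves a successor or a predecessor of that item.

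**(b)** Removing from $U$ two disjoint items of different types among $\kappa_1,\kappa_2,\kappa_3$ leaves an item of the third type. If two of the three items are true, so is the third. Indeed, their truth conditions are

$$
\mu=\mathrm{val}(p_1g),\qquad \nu=\mathrm{val}(p_2g'),\qquad \mu\circ_g\nu=\mathrm{val}(p_1g)\circ_g\mathrm{val}(p_2g'),
$$

and $\circ_g$ is injective in each argument.

**Step 4: derivability.** Let $Z$ be the item $(g^*,g^*,1)$ of type $\kappa_0$. We show that $Z$ is derivable exactly when $\mathrm{val}(g^*)=1$, and that no nonempty proper subset of $Z$ is derivable.

First, $(g,g,\mathrm{val}(g))$ is derivable for every gate $g$, by induction along the circuit. For $g_0$ it is a generator. For another gate, use (a) backwards along $f_i$ to derive the item $(g,\mathrm{val}(p_ig))$ of type $\kappa_i$, for $i=1,2$. Remove both from $U$, and use (a) forwards along $f_3$.

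Next, let $\mathcal D$ consist of $\emptyset$, the true items, the step sets, $U$, and the sets $U\setminus A$ for true items $A$ of type $\kappa_1$, $\kappa_2$ or $\kappa_3$. This family contains the generators. We check that it is closed under differences.

Members of $\mathcal D$ with the same type symbols have the same cardinality. So if $\emptyset\ne A\subsetneq B$ in $\mathcal D$, then $A$ has fewer type symbols than $B$. Also, no step has both its types among $\kappa_1,\kappa_2,\kappa_3$. This leaves three cases.

- $B$ is a step set and $A$ is an item. By (a), $B\setminus A$ is a true item.
- $B=U$, and $A$ is a true item or the complement of one in $U$. Then $B\setminus A\in\mathcal D$ by definition.
- $B=U\setminus A'$ and $A$ is an item. By (b), $B\setminus A$ is a true item.

Every derivable set therefore lies in $\mathcal D$, which proves the remaining assertions about $Z$.

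**Step 5: the sample table.** Let $*$ be a new element and put $G=Z\cup\{*\}$. The table $M$ has one column for each generator and one for $G$. It has one row for each element of these sets. An entry is $a$ if the element belongs to the set, and $\epsilon$ otherwise.

Quotients of columns are then differences of nested sets. No column contains every element, so division by a letter never succeeds in all rows. Let $\tilde s$ be the row of $\kappa_0$, with its $G$-entry changed from $a$ to $\epsilon$.

Suppose $Z$ is derivable. Then it is the column of a term $\tau$ that does not use the argument $x_G$. The term $\tau\backslash x_G$ is defined on $M$. At $\tilde s$ it is $a\backslash\epsilon$, which is undefined. Hence $\tilde s\notin\mathrm{cl}^+(M)$.

Suppose $Z$ is not derivable. Then the only derivable subset of $G$ is empty, and no derivable set contains $G$. The only quotients involving $G$ thus divide it by itself or by the empty column. By induction, every term defined on $M$ falls into one of two cases:

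- Its column is derivable, and it has the same value at $\tilde s$ as in row $\kappa_0$.
- Its column is $G$, and it has value $\epsilon$ at $\tilde s$.

All these terms are defined at $\tilde s$, so $\tilde s\in\mathrm{cl}^+(M)$. Since EXPTIME is closed under complement, the theorem follows. ∎

### A.6 Proof of Undecidability (Theorem 5.3)

Consider deterministic two-counter machines started with both counters zero, each with an accepting and a rejecting halting state. Such machines simulate Turing machines [10]. Hence no algorithm answers yes on all accepting machines and no on all rejecting ones while terminating on every machine.

Number the states from $1$, and encode a configuration $(q,i,j)$ as $a^qb\,a^{i+1}b\,a^{j+1}bb$. Let $C_0$ encode the initial configuration. The system has the fact $P(bb\,C_0)$ and, for each transition from $q$ to $q'$, the clause

$$
P(h)\wedge h=g\,bb\,a^qb\,X\,b\,Y\,bb\wedge ax=xa\wedge ay=ya
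\;\Rightarrow\; P(h\,a^{q'}b\,X'\,b\,Y'\,bb).
$$

The commutation equations force $x,y\in a^*$. The pair $(X,X')$ depends on what the transition does to the first counter:

| Action | $(X,X')$ |
|---|---|
| leave unchanged | $(ax,ax)$ |
| increment | $(ax,aax)$ |
| decrement | $(aax,ax)$ |
| check that it is zero | $(a,a)$ |

The pair $(Y,Y')$ is defined in the same way for the second counter, using $y$. The goal clause has a body of the same form, with $q$ the rejecting state, $X=ax$ and $Y=ay$.

If the machine rejects, the definite clauses derive its complete history, so the system has no model.

Suppose it accepts, with history $W=bb\,C_0\cdots C_t$. In $W$, the factor $bb$ occurs only at the beginning and at the ends of configurations. A prefix of $W$ that satisfies a clause body must therefore be some $bb\,C_0\cdots C_i$, with $C_i$ the matched configuration. For a transition clause, determinism makes the head $P(bb\,C_0\cdots C_{i+1})$, again a prefix of $W$. The body of the goal is never satisfied. So $\mathrm{Pref}(W)$ is a model, and it belongs to $\mathcal K$.

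A decision procedure for models in $\mathcal K$ would thus separate accepting from rejecting machines, which is impossible. ∎
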